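# Existence of norms that match ℓ⁰ oracle bounds under Gaussian noise, and the remaining advantage of concave priors

Claude

*Autonomous unpublished manuscript*

**Abstract** The usual convex sparsity priors can be far less accurate than ℓ⁰-penalization when the dictionary or the forward operator is coherent. It is shown that convexity is not the cause. For every countable family of subspaces $V_j\subset\mathbb R^n$, with weights satisfying $\sum_j e^{-\Delta_j}\le1$, there is a norm whose subdifferential at every point of $V_j$ has mean squared distance at most $3\dim V_j+4\Delta_j+1$ from a standard Gaussian vector. Consequently, under white Gaussian noise and for any forward operator, some norm-penalized least squares estimator satisfies the ℓ⁰ oracle inequality for the prediction error. Likewise, for any dictionary of $p$ atoms, one norm recovers each fixed $s$-sparse signal with high probability from $O(s\log(ep/s))$ Gaussian measurements. These are existence results, and efficient evaluation of the norm is not claimed. Conversely, the denoising risk of every convex prior dominates a bound of this form, up to a logarithmic factor and an additive noise variance. Concave priors can go below this limit: on an explicit family of $N\times N$ images with polylogarithmically small noise, global minimizers for the bridge prior beat every convex prior by a factor of order $N$.

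**Keywords** Sparsity · Convex regularization · Concave priors · Union of subspaces · Oracle inequality · Optimal transport

## 1 Introduction

Concave priors such as the $\ell^q$-quasinorm, $0<q<1$, are used in imaging, compressed sensing and variable selection because they imitate the ℓ⁰-penalty more closely than the $\ell^1$-norm does. The price is a nonconvex problem. Hintermüller and Wu [17] developed a Newton solver for such models with an arbitrary sparsifying transform. In their denoising experiment, an $\ell^{1/2}$ filter model outperforms the $\ell^1$ model of [22], although the weights of the latter were trained on data. This raises a question that precedes the choice of a solver: is the loss due to convexity, or only to the convex prior that was chosen?

The benchmark is well understood. For $s$ active atoms out of $p$, ℓ⁰-penalization and exponential weighting attain a squared prediction error of order $\sigma^2s\log(ep/s)$ without assumptions on the atoms [5, 23]. Stable recovery from $O(s\log(ep/s))$ random measurements is also possible for every dictionary, by a combinatorial decoder [6].

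The corresponding convex results need restricted eigenvalue conditions [4] or special frame structure [8], and several lower bounds show that such conditions cannot simply be dropped. Coordinate-separable convex penalties attain only a slow rate on certain designs [31]. Preconditioning does not rescue the Lasso in general [21]. One-dimensional total variation minimization can require of the order of $\sqrt{sn}$ measurements [7]. For a given convex penalty, an associated compatibility constant enters the risk [2]. Optimization over convex priors has been studied for standard sparse and low-rank models [28], and for signals with independent entries in proportional asymptotics [9, 27]. To our knowledge, it was not known whether a convex prior can reach the ℓ⁰ benchmark for an arbitrary dictionary.

We prove that it always can. Theorem 3.5 assigns a single norm to any weighted countable family of subspaces, with bounds that depend neither on the ambient dimension nor on the angles between the subspaces. The norm gives exact recovery of each fixed signal from Gaussian measurements (Theorem 4.1). Under white Gaussian noise it gives an oracle inequality with leading constant one for the prediction error (Theorem 4.2). In the latter result the norm depends on the forward operator, but not on the signal or the noise level. The proof is nonconstructive, so computational barriers such as those in [30] are unaffected.

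We then determine what convex priors cannot do in Gaussian denoising. Up to a logarithmic factor and an additive $O(\sigma^2)$, the risk bounds they can achieve are exactly the bounds of the form "approximation error plus $\sigma^2$ times code length" (Theorem 5.2). A convex prior must therefore pay for describing the sparsity pattern even when the data reveal it. A concave prior need not, and on a family of images with one edge this produces a polynomial gap (Theorem 5.4).

The closest precursor of our argument is the observation in [10] that a vertex-transitive polytope with $M$ vertices has normal cones of measure $1/M$, so that $O(\log M)$ measurements recover a vertex. We replace symmetry by the classical construction of cells with prescribed measure [1], and we use Talagrand's transport inequality [26]. The main new step is a slicing estimate by which all points of one subspace together cost only its dimension, however many there are. Because the estimate does not depend on the number of points, a minimax argument turns it into a bound at every point.

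Section 2 introduces the models and the quantity to be controlled. The norm is obtained in Sect. 3 and applied in Sect. 4. Section 5 contains the converse and the comparison with the bridge prior.

## 2 Variational models and sparsity patterns

We consider
$$\min_{u\in\mathbb R^n}\ \tfrac12\|Au-z\|^2+\alpha\Psi(u),\tag{2.1}$$
with $A\in\mathbb R^{m\times n}$ and $\alpha>0$. In [17] the prior is $\Psi(u)=\sum_l\psi(|(Gu)_l|)$, where $G$ is a matrix and $\psi$ is concave. Here $\Psi$ may also be any convex function.

Throughout, $\|\cdot\|$ is the Euclidean norm and $P_V$ is the orthogonal projection onto a subspace $V$. We write $\xi$ for a standard Gaussian vector of the appropriate dimension, $\gamma$ for its law, and $\gamma_V$ for the standard Gaussian measure on $V$. Logarithms are natural.

A *sparsity model* is a finite or countable family of linear subspaces $V_j\subset\mathbb R^n$, together with weights $\Delta_j\ge0$ such that
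$$\sum_j e^{-\Delta_j}\le1.\tag{2.2}$$
Thus $\Delta_j$ is a code length for the index $j$. The subspaces may intersect, be nested, or be arbitrarily close to one another. We set
$$k_j:=\dim V_j,\qquad \kappa_j:=3k_j+4\Delta_j+1.$$

**Example 2.1** (Sparsity models)

- *Analysis model.* For $G\in\mathbb R^{p\times n}$ and $S\subset\{1,\dots,p\}$ with $|S|=s$, let $V_S=\{u:\operatorname{supp}Gu\subset S\}$ and $\Delta_S=\log\binom ps+(s+1)\log2$. With $n_0=\dim\ker G$ we have $k_S\le n_0+s$. Hence
$$\kappa_S\le\bar\kappa(s):=10\,s\log(ep/s)+3n_0+4,\tag{2.3}$$
where the first term is zero for $s=0$.
- *Synthesis model.* For arbitrary $b_1,\dots,b_p\in\mathbb R^n$, let $V_S=\operatorname{span}\{b_l:l\in S\}$, with the same weights. Then (2.3) holds with $n_0=0$.
- *Codebook.* For points $x_j$ with weights satisfying (2.2), let $V_j=\operatorname{span}\{x_j\}$. Then $\kappa_j\le4+4\Delta_j$.

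### 2.1 Gaussian distance to the subdifferential

For a finite convex function $\Psi$ we define
$$\delta_\Psi(x):=\mathbb E\operatorname{dist}^2(\xi,\partial\Psi(x)).$$
This quantity is known to control both denoising and recovery [10, 25]. We shall use the following standard estimate; compare [3, 25].

**Lemma 2.2** *Let $\Psi:\mathbb R^m\to\mathbb R$ be convex, let $U\subset\mathbb R^m$ be a subspace, and let $z=\mu+\sigma\xi$ with $\mu\in\mathbb R^m$ and $\sigma>0$. The minimizer $\hat y$ of $\frac12\|y-z\|^2+\sigma\Psi(y)$ over $U$ satisfies*
$$\|\hat y-\mu\|^2\le\|y-\mu\|^2+\sigma^2\operatorname{dist}^2(\xi,\partial\Psi(y))\qquad\text{for all }y\in U.$$

*Proof* We have $z-\hat y\in\sigma\partial\Psi(\hat y)+U^\perp$. For $g\in\partial\Psi(y)$, monotonicity of $\partial\Psi$ gives $\langle z-\hat y-\sigma g,\hat y-y\rangle\ge0$. Therefore
$$\|\hat y-\mu\|^2+\|\hat y-y\|^2-\|y-\mu\|^2=2\langle\hat y-\mu,\hat y-y\rangle\le2\sigma\langle\xi-g,\hat y-y\rangle.$$
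The right-hand side is at most $\sigma^2\|\xi-g\|^2+\|\hat y-y\|^2$. Minimizing over $g$ proves the claim. □

## 3 A norm for an arbitrary sparsity model

We seek a norm for which $\delta_\Psi$ is small on every $V_j$. We first obtain a bound on average over finitely many points, and then remove the averaging.

Fix a sparsity model and a parameter $t>0$, and put
$$c_j:=(2+1/t)k_j+2(1+t)\Delta_j.$$
Choose $L$ so large that the ball $B_L=\{z:\|z\|\le L\}$ satisfies
$$2(1+t)\log\frac1{\gamma(B_L)}\le\frac12.\tag{3.1}$$
Let $\mathcal F$ be the set of convex $L$-Lipschitz functions on $\mathbb R^n$ that vanish at the origin. This set is convex. By the Arzelà–Ascoli theorem, it is compact for locally uniform convergence.

### 3.1 Subdifferentials of prescribed measure

The first lemma is the classical solution of the semi-discrete transport problem [1]. We include its short proof.

**Lemma 3.1** *Let $x_1,\dots,x_M\in\mathbb R^n$ be distinct, and let $\pi_1,\dots,\pi_M>0$ have sum one. There is $h\in\mathbb R^M$ such that the cells*
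$$C_i:=\{z\in B_L:\ \langle z,x_i\rangle-h_i\ge\langle z,x_l\rangle-h_l\ \text{ for all }l\}$$
*satisfy $\gamma(C_i)=\pi_i\gamma(B_L)$. Moreover, there is $\Psi\in\mathcal F$ with $C_i\subset\partial\Psi(x_i)$ for all $i$.*

*Proof* Put $\phi_h(z)=\max_i(\langle z,x_i\rangle-h_i)$ and
$$F(h)=\frac1{\gamma(B_L)}\int_{B_L}\phi_h\,d\gamma+\sum_i\pi_ih_i.$$
The function $F$ is continuous, and it is unchanged when a common constant is added to all $h_i$. If $\min_ih_i=0$, then $F(h)\ge\sum_i\pi_ih_i-L\max_i\|x_i\|$. Hence $F$ has a minimizer.

Since the $x_i$ are distinct, different cells overlap only in null sets. By dominated convergence, $\partial F/\partial h_i=\pi_i-\gamma(C_i)/\gamma(B_L)$. This derivative vanishes at a minimizer, which proves the first assertion.

For this $h$, the function $\Psi_0(u)=\max_{z\in B_L}(\langle z,u\rangle-\phi_h(z))$ is convex and $L$-Lipschitz, and $\Psi_0(x_i)\le h_i$. For $z\in C_i$ and all $u$,
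$$\Psi_0(u)\ge h_i+\langle z,u-x_i\rangle\ge\Psi_0(x_i)+\langle z,u-x_i\rangle.$$
Thus $\Psi=\Psi_0-\Psi_0(0)$ has the required property. □

### 3.2 Slicing along a subspace

Talagrand's inequality [26] states that $W_2^2(\nu,\gamma)\le2H(\nu|\gamma)$ for every probability measure $\nu$ on $\mathbb R^k$. Here $W_2$ is the quadratic Wasserstein distance and $H$ is the relative entropy. We need two consequences:
$$\mathbb E\operatorname{dist}^2(\xi,E)\le2\log\frac1{\gamma(E)}\qquad\text{whenever }\gamma(E)>0,\tag{3.2}$$
$$\int\|y\|^2d\nu\le\Big(\sqrt k+\sqrt{2H(\nu|\gamma)}\Big)^2\le(1+1/t)k+2(1+t)H(\nu|\gamma).\tag{3.3}$$
The first follows by taking $\nu=\gamma(\cdot\,|E)$, and the second from the triangle inequality for $W_2$.

Applied directly to $C_i$, estimate (3.2) gives a bound of order $\log(1/\pi_i)$. This diverges as the points fill a subspace. However, the competition among points of one subspace $V$ depends on $z$ only through $P_Vz$. Their cells therefore do not cut one another in the directions of $V^\perp$. The next lemma exploits this.

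**Lemma 3.2** *In the setting of Lemma 3.1, let $I\ne\emptyset$ be a set of indices such that the points $x_i$, $i\in I$, lie in a subspace $V$ of dimension $k$. Put $w=\sum_{i\in I}\gamma(C_i)$. Then*
$$\frac1w\sum_{i\in I}\gamma(C_i)\,\delta_\Psi(x_i)\le(2+1/t)k+2(1+t)\log\frac1w.$$

*Proof* Let $W=\bigcup_{i\in I}C_i$, so that $\gamma(W)=w$. For $y\in V$ put
$$W_y=\{y'\in V^\perp:y+y'\in W\},\qquad g(y)=\gamma_{V^\perp}(W_y).$$
The sets
$$E_i=\{y\in V:\ \langle y,x_i\rangle-h_i>\langle y,x_l\rangle-h_l\ \text{ for all }l\in I\setminus\{i\}\},\qquad i\in I,$$
are disjoint and cover $V$ up to a $\gamma_V$-null set.

Let $y\in E_i$ and $y'\in V^\perp$. Since $\langle y',x_l\rangle=0$ for all $l\in I$, the point $y+y'$ belongs to no $C_l$ with $l\in I\setminus\{i\}$. It follows that
$$y+W_y\subset C_i\quad\text{for }y\in E_i,\qquad\text{and}\qquad\gamma(C_i)=\int_{E_i}g\,d\gamma_V.$$
For $y\in E_i$ with $g(y)>0$, this inclusion and (3.2) in $V^\perp$ give
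$$\delta_\Psi(x_i)\le\mathbb E\|P_V\xi-y\|^2+\mathbb E\operatorname{dist}^2(P_{V^\perp}\xi,W_y)\le k+\|y\|^2+2\log\frac1{g(y)}.\tag{3.4}$$

Consider the probability measure $d\nu=(g/w)\,d\gamma_V$. Its relative entropy is
$$H:=H(\nu|\gamma_V)=\log\frac1w-\int\log\frac1g\,d\nu\le\log\frac1w.$$
Integrate (3.4) over $E_i$ with respect to $\nu$, sum over $i\in I$, and apply (3.3). This yields
$$\begin{aligned}\frac1w\sum_{i\in I}\gamma(C_i)\delta_\Psi(x_i)&\le k+\int\|y\|^2d\nu+2\log\frac1w-2H\\&\le(2+1/t)k+2tH+2\log\frac1w.\end{aligned}$$
The bound on $H$ completes the proof. □

**Proposition 3.3** (Average bound) *Let $x_1,\dots,x_M$ be distinct points with $x_i\in V_{j(i)}$, and let $\pi_i>0$ have sum one. Then some $\Psi\in\mathcal F$ satisfies*
$$\sum_i\pi_i\delta_\Psi(x_i)\le\sum_i\pi_ic_{j(i)}+\frac12.$$

*Proof* Take $\Psi$ from Lemma 3.1. For each label $j$ that occurs, put $I_j=\{i:j(i)=j\}$ and $p_j=\sum_{i\in I_j}\pi_i$. Apply Lemma 3.2 to $I_j$, for which $w=p_j\gamma(B_L)$. Multiplying by $p_j$, summing, and using (3.1), we obtain
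$$\sum_i\pi_i\delta_\Psi(x_i)\le\sum_jp_j\Big((2+1/t)k_j+2(1+t)\log\frac1{p_j}\Big)+\frac12.$$
Jensen's inequality and (2.2) give $\sum_jp_j\log(e^{-\Delta_j}/p_j)\le0$. Hence $\sum_jp_j\log(1/p_j)\le\sum_jp_j\Delta_j$, and the assertion follows. □

### 3.3 From averages to a single norm

The function in Proposition 3.3 depends on the points and on their probabilities. The following property allows us to remove this dependence.

**Lemma 3.4** *For fixed $x$, the map $\Psi\mapsto\delta_\Psi(x)$ is convex and lower semicontinuous on $\mathcal F$, with values in $[0,n+L^2]$.*

*Proof* Any $g\in\partial\Psi(x)$ has $\|g\|\le L$, so $\delta_\Psi(x)\le\mathbb E\|\xi-g\|^2\le n+L^2$.

For $\theta\in[0,1]$, the subdifferential of $\theta\Psi+(1-\theta)\Psi'$ at $x$ contains $\theta\partial\Psi(x)+(1-\theta)\partial\Psi'(x)$. Thus $\operatorname{dist}(\xi,\partial\Psi(x))$ is convex in $\Psi$ for every $\xi$, and so is its square.

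Finally, let $\Psi_l\to\Psi$ in $\mathcal F$. Every sequence $g_l\in\partial\Psi_l(x)$ is bounded, and its accumulation points lie in $\partial\Psi(x)$. Hence $\operatorname{dist}(\xi,\partial\Psi(x))\le\liminf_l\operatorname{dist}(\xi,\partial\Psi_l(x))$. Fatou's lemma gives the semicontinuity. □

We can now prove the main result.

**Theorem 3.5** (Existence of the norm) *For every sparsity model $(V_j,\Delta_j)$ in $\mathbb R^n$ and every $t>0$, there is a norm $\Psi$ on $\mathbb R^n$ such that*
$$\delta_\Psi(x)\le(2+1/t)\dim V_j+2(1+t)\Delta_j+1\qquad\text{for all }j\text{ and all }x\in V_j.\tag{3.5}$$
*In particular, for $t=1$ we have $\delta_\Psi\le\kappa_j$ on $V_j$.*

*Proof* For $x\in\Sigma:=\bigcup_jV_j$ put $c(x)=\min\{c_j:x\in V_j\}$. The minimum is attained, since by (2.2) only finitely many weights lie below any given bound.

*Step 1: finitely many points.* Let $x_1,\dots,x_M\in\Sigma$ be distinct. For a probability vector $\pi$ put
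$$J(\Psi,\pi)=\sum_i\pi_i\big(\delta_\Psi(x_i)-c(x_i)-\tfrac12\big).$$
Proposition 3.3 gives $\min_{\Psi\in\mathcal F}J(\Psi,\pi)\le0$ when all $\pi_i$ are positive. The coefficients of $\pi$ are uniformly bounded, so this extends to the closed simplex.

By Lemma 3.4, $J$ is convex and lower semicontinuous in $\Psi$ on the compact convex set $\mathcal F$. It is linear in $\pi$. Under these hypotheses the minimax theorem [14] gives
$$\min_\Psi\max_\pi J=\max_\pi\min_\Psi J\le0.$$
So one $\Psi\in\mathcal F$ satisfies $\delta_\Psi(x_i)\le c(x_i)+\frac12$ for all $i$.

*Step 2: all points.* The sets $\{\Psi\in\mathcal F:\delta_\Psi(x)\le c(x)+\frac12\}$, $x\in\Sigma$, are compact and convex. By Step 1, any finitely many of them intersect. Their total intersection $\mathcal K$ is therefore nonempty, compact and convex.

*Step 3: homogeneity.* For $a\in\mathbb R\setminus\{0\}$ define $(T_a\Psi)(u)=|a|^{-1}\Psi(au)$. These linear maps are continuous on $C(\mathbb R^n)$, commute with one another, and preserve $\mathcal F$. We have
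$$\partial(T_a\Psi)(x)=\operatorname{sign}(a)\,\partial\Psi(ax).$$
Since $\gamma$ is symmetric and $c(ax)=c(x)$, they also preserve $\mathcal K$.

By the Markov–Kakutani theorem [12], commuting continuous affine self-maps of a nonempty compact convex subset of a locally convex Hausdorff space have a common fixed point. Thus some $\Psi_1\in\mathcal K$ satisfies $\Psi_1(au)=|a|\Psi_1(u)$ for all $a$ and $u$. Being convex, $\Psi_1$ is a seminorm.

*Step 4: definiteness.* For $\varepsilon>0$, the function $\Psi=\Psi_1+\varepsilon\|\cdot\|$ is a norm. The set $\partial\Psi(x)$ contains a translate of $\partial\Psi_1(x)$ by a vector of length at most $\varepsilon$. Hence
$$\delta_\Psi(x)\le\delta_{\Psi_1}(x)+2\varepsilon\sqrt{n+L^2}+\varepsilon^2.$$
For small $\varepsilon$ the last two terms sum to at most $\frac12$, which gives (3.5). □

Neither the dimension nor the weight can be omitted from (3.5). By Lemma 2.2, $\sigma^2\delta_\Psi(x)$ bounds the denoising risk of an estimator at $x$, and the minimax risk on a subspace $V$ is $\sigma^2\dim V$. On the union of the $n$ coordinate axes, where $\Delta_j=\log n$, the minimax risk is $(2+o(1))\sigma^2\log n$; see [20, Ch. 8]. The factor $2$ in front of $\Delta_j$, approached as $t\to0$, is thus optimal.

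## 4 Applications

We now apply Theorem 3.5 with $t=1$. Section 4.1 treats underdetermined systems, Sect. 4.2 treats noisy data with a fixed operator, and Sect. 4.3 treats general signal classes.

### 4.1 Underdetermined systems with arbitrary dictionaries

Let $A\in\mathbb R^{m\times n}$ have independent standard Gaussian entries. Gordon's theorem [15] (see also [10]) states that, for any nonempty subset $T$ of the unit sphere and any $\tau>0$,
$$\inf_{v\in T}\|Av\|\ge\sqrt{m-1}-\mathbb E\sup_{v\in T}\langle\xi,v\rangle-\tau\tag{4.1}$$
with probability at least $1-e^{-\tau^2/2}$.

**Theorem 4.1** (Exact and stable recovery) *Let $\Psi$ be the norm of Theorem 3.5, which does not depend on $A$. Fix $x\in V_j$ and $\tau>0$, and assume that*
$$\omega:=\sqrt{m-1}-\sqrt{\kappa_j}-\tau>0.$$
*With probability at least $1-e^{-\tau^2/2}$ over the Gaussian matrix $A$, the following holds. Whenever $\|Ax-z\|\le\varepsilon$, every solution $\hat u$ of*
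$$\text{minimize }\Psi(u)\quad\text{subject to }\|Au-z\|\le\varepsilon$$
*satisfies $\|\hat u-x\|\le2\varepsilon/\omega$. In particular, $x$ is the unique solution when $\varepsilon=0$.*

*Proof* Let $T=\{(u-x)/\|u-x\|:u\ne x,\ \Psi(u)\le\Psi(x)\}$. If $T$ is empty, then $\hat u=x$. Otherwise, $\langle g,v\rangle\le0$ for all $v\in T$ and $g\in\partial\Psi(x)$, so that $\langle\xi,v\rangle\le\|\xi-g\|$. The expectation in (4.1) is therefore at most $\sqrt{\delta_\Psi(x)}\le\sqrt{\kappa_j}$. Since $\Psi(\hat u)\le\Psi(x)$, on the event (4.1) we obtain
$$\omega\|\hat u-x\|\le\|A(\hat u-x)\|\le2\varepsilon.\qquad\square$$

By Example 2.1, a number of measurements of order $s\log(ep/s)+\tau^2$ suffices for a combination of $s\ge1$ atoms of any dictionary, and one norm serves all $s$. The same holds for any analysis operator $G$, with an additional term of order $\dim\ker G$. The guarantee concerns each fixed signal. We do not claim that one draw of $A$ works for all signals simultaneously.

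### 4.2 Denoising and variable selection with arbitrary operators

The matrix $A$ is now deterministic and unrestricted.

**Theorem 4.2** (Oracle inequality) *For every $A\in\mathbb R^{m\times n}$ and every sparsity model in $\mathbb R^n$, there is a norm $\Psi$ on $\mathbb R^n$ with the following property. For all $\mu\in\mathbb R^m$ and $\sigma>0$, problem (2.1) with $z=\mu+\sigma\xi$ and $\alpha=\sigma$ has a unique solution $\hat u$, and*
$$\mathbb E\|A\hat u-\mu\|^2\le\inf_j\big\{\operatorname{dist}^2(\mu,AV_j)+\sigma^2\kappa_j\big\}.\tag{4.2}$$
*Moreover, for each $j$ and $\tau>0$, with probability at least $1-e^{-\tau^2/2}$,*
$$\|A\hat u-\mu\|^2\le\operatorname{dist}^2(\mu,AV_j)+\sigma^2(\sqrt{\kappa_j}+\tau)^2.$$

*Proof* Apply Theorem 3.5 in $\mathbb R^m$ to the model $(AV_j,\Delta_j)$, noting that $\dim AV_j\le k_j$. Call the resulting norm $\Psi'$, and put
$$\Psi(u)=\Psi'(Au)+\|P_{\ker A}u\|.$$
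This is a norm. A point $\hat u$ solves (2.1) if and only if $P_{\ker A}\hat u=0$ and $A\hat u$ minimizes $\frac12\|y-z\|^2+\sigma\Psi'(y)$ over the range of $A$. This proves existence and uniqueness.

Now apply Lemma 2.2 with $y=P_{AV_j}\mu$. Taking expectations gives (4.2). The function $\xi\mapsto\operatorname{dist}(\xi,\partial\Psi'(y))$ is $1$-Lipschitz with mean at most $\sqrt{\kappa_j}$, so Gaussian concentration gives the second bound. □

For the analysis model, which underlies the priors in [17], this reads as follows. We write $\|\cdot\|_0$ for the number of nonzero entries.

**Corollary 4.3** *For all matrices $A\in\mathbb R^{m\times n}$ and $G\in\mathbb R^{p\times n}$ there is a norm, depending only on $A$ and $G$, for which the estimator of Theorem 4.2 satisfies*
$$\mathbb E\|A\hat u-\mu\|^2\le\min_{u\in\mathbb R^n}\big\{\|Au-\mu\|^2+\sigma^2\bar\kappa(\|Gu\|_0)\big\},$$
*with $\bar\kappa$ as in (2.3).*

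For $G=I$ this is the fast rate of best subset selection, with no restricted eigenvalue condition. The solution $\hat u$ itself need not be sparse. The corollary also compares $\hat u$ with any other estimator $\tilde u$, such as a minimizer of a concave model:
$$\mathbb E\|A\hat u-\mu\|^2\le\mathbb E\|A\tilde u-\mu\|^2+\sigma^2\,\mathbb E\,\bar\kappa(\|G\tilde u\|_0).$$

### 4.3 General signal classes

Taking $A=I$ and a codebook with equal weights in Theorem 4.2 gives a statement with no sparsity assumption.

**Corollary 4.4** *If $K\subset\mathbb R^n$ is covered by $M$ balls of radius $\varepsilon$, then there is a norm whose denoising estimator satisfies, for all $\sigma>0$,*
$$\sup_{x\in K}\mathbb E\|\hat u-x\|^2\le\varepsilon^2+4\sigma^2(1+\log M).$$

After optimization in $\varepsilon$, this is the usual metric entropy bound. It has the minimax order under the regularity conditions on the entropy discussed in [29]. The set $K$ need not be convex.

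## 5 A converse and the advantage of concave priors

It remains to ask whether a convex prior can do substantially better than (4.2). In this section $A=I$. A *convex prior* is now any proper, lower semicontinuous, convex function $\Psi$. It may depend on $\sigma$, and it includes the weight $\alpha$. The solution of (2.1) is then $\operatorname{prox}_\Psi(z)$, and its risk is
$$r(\Psi,x):=\mathbb E\|\operatorname{prox}_\Psi(x+\sigma\xi)-x\|^2.$$

### 5.1 Convex priors pay for code length

The following consequence of the resolvent identity shows that a convex prior which is accurate at one noise level yields accurate estimators at all higher levels. Related observations appear in [2, 25].

**Lemma 5.1** *For every convex prior $\Psi$, every $x$, and every $K\ge1$,*
$$\mathbb E\|\operatorname{prox}_{K\Psi}(x+K\sigma\xi)-x\|^2\le K^2r(\Psi,x).$$

*Proof* Let $\hat u=\operatorname{prox}_\Psi(x+\sigma\xi)$ and $e=\hat u-x$. Then $K(\sigma\xi-e)\in\partial(K\Psi)(\hat u)$, which means that
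$$\hat u=\operatorname{prox}_{K\Psi}\big(x+K\sigma\xi-(K-1)e\big).$$
Proximal maps are nonexpansive. Hence $\operatorname{prox}_{K\Psi}(x+K\sigma\xi)$ lies within $(K-1)\|e\|$ of $\hat u$, and within $K\|e\|$ of $x$. □

For a codebook $(x_j,\Delta_j)$ satisfying (2.2), put
$$\Lambda(x):=\inf_j\{\|x-x_j\|^2+\sigma^2\Delta_j\}.$$

**Theorem 5.2** (Achievable risk bounds) *Fix $\sigma>0$.*

1. *For every codebook there is a norm $\Psi$ with $r(\Psi,x)\le4\Lambda(x)+4\sigma^2$ for all $x\in\mathbb R^n$.*
2. *For every convex prior $\Psi$ there is a codebook with*
$$\Lambda(x)\le180\,\big(r(\Psi,x)+\sigma^2\big)\log(2+\|x\|/\sigma)\qquad\text{for all }x\in\mathbb R^n.$$

*Proof* The first assertion follows from Theorem 4.2. For the second, rescale so that $\sigma=1$. For integers $a\ge1$ let $S_a=\{x:r(\Psi,x)\le a\}$.

Let $\rho\ge4\sqrt a$. Suppose that $M$ points of $S_a$ lie in a ball of radius $2\rho$ and have mutual distances greater than $\rho$. Choose one uniformly at random and observe it at noise level $K=\rho/(4\sqrt a)\ge1$. Apply $\operatorname{prox}_{K\Psi}$ and round to the nearest of the $M$ points. By Lemma 5.1 and Markov's inequality, the error probability is at most $K^2a/(\rho/2)^2=1/4$.

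Comparison with the Gaussian centred at the centre of the ball bounds the mutual information by $(2\rho)^2/(2K^2)=32a$. Fano's inequality [11] gives $\frac34\log M\le32a+\log2$, so $M\le e^{44a}$. Taking a maximal separated set, we see that the part of $S_a$ in any ball of radius $2\rho$ is covered by at most $e^{44a}$ balls of radius $\rho$.

By iteration, for each integer $l\ge1$ the set $\{x\in S_a:\|x\|\le2^l\cdot4\sqrt a\}$ is covered by at most $e^{44al}$ balls of radius $4\sqrt a$. Give their centres the weight $46al$. Taken over all $a$ and $l$, the centres form a codebook, because $\sum_{a,l\ge1}e^{-2al}<1$.

Given $x$, choose $a=\lfloor r(\Psi,x)\rfloor+1$ and $l=\lceil\log_2(2+\|x\|)\rceil$. Then
$$\Lambda(x)\le16a+46al\le62al\le180\,(r(\Psi,x)+1)\log(2+\|x\|).\qquad\square$$

There is an averaged version, which describes the best that training a convex prior can achieve. Let $X$ be a random signal with finite second moment, independent of $\xi$. Write $\operatorname{mmse}(s)$ for the least mean squared error in estimating $X$ from $X+s\xi$. Let $\mathcal I$ be the mutual information between $X$ and $X+\sigma\xi$. The identity of Guo, Shamai and Verdú [16] states that
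$$2\mathcal I=\int_0^{\sigma^{-2}}\operatorname{mmse}(\theta^{-1/2})\,d\theta.\tag{5.1}$$

**Theorem 5.3** (Best trained convex prior) *Let $v=\mathbb E\|X-\mathbb EX\|^2>\sigma^2$, and let $r_*$ be the infimum of $\mathbb E\,r(\Psi,X)$ over all convex priors. Then*
$$\frac{2\mathcal I-1}{\log(v/\sigma^2)}\le\frac{r_*}{\sigma^2}\le12\,\mathcal I+15.$$

*Proof* By Lemma 5.1, the integrand in (5.1) is at most $\min\{v,\ r_*/(\sigma^2\theta)\}$. Splitting the integral at $\theta=1/v$ gives the lower bound.

For the upper bound we use a random codebook, in the spirit of [24]. The integrand in (5.1) is nonincreasing, so $\operatorname{mmse}(\sigma)\le2\sigma^2\mathcal I$. Let $X'$ be a conditionally independent copy of $X$ given $X+\sigma\xi$. It has the same law $\pi$ as $X$, and $\mathbb E\|X-X'\|^2=2\operatorname{mmse}(\sigma)$. Its mutual information with $X$ is at most $\mathcal I$. Put
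$$Z(x)=\int e^{-\|x-x'\|^2/(8\sigma^2)}\,d\pi(x').$$
The Gibbs variational inequality, applied to the law of $X'$ given $X$, yields
$$\mathbb E\log\frac1{Z(X)}\le\frac{\mathbb E\|X-X'\|^2}{8\sigma^2}+\mathcal I\le\frac32\mathcal I.$$

Draw $x_1,x_2,\dots$ independently from $\pi$. For fixed $x$ put $a_j=\|x-x_j\|^2/(8\sigma^2)$ and $Q(x)=\min_j(a_j+\log j)$. Independence gives
$$\mathbb P(Q(x)>y)\le\exp\Big(-\sum_{j\ge1}\mathbb P(j\le e^{y-a_1})\Big)\le\exp\big(1-e^yZ(x)\big).$$
Since $1-e^s\le-s$, integration over $y$ gives $\mathbb E\,Q(x)\le\log(1/Z(x))+1$. Hence some realization of the sequence satisfies $\int Q\,d\pi\le\frac32\mathcal I+1$.

Use this realization with $\Delta_j=\log(2j^2)$, so that $\kappa_j\le7+8\log j$. Theorem 4.2 provides a norm with $r(\Psi,x)\le\sigma^2(8Q(x)+7)$ for all $x$. Integration with respect to $\pi$ finishes the proof. □

### 5.2 A polynomial gap for images

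Concave priors can have the oracle property: for strong signals they perform as if the support were known [13, 18]. We show that on images this is worth a power of the resolution, against all convex priors at once.

Let $N\ge4$ be even. Let $G$ take differences along the horizontal and vertical edges of the grid $\{1,\dots,N\}^2$. For $b\in\{0,1\}^N$ define
$$x^b(i,l)=\begin{cases}0,&l\le N/2,\\ b_i,&l=N/2+1,\\ 1,&l\ge N/2+2.\end{cases}$$
Each of these images has a single edge, which is straight up to one pixel.

**Theorem 5.4** (Separation) *There are absolute constants $c_0,C_1,N_0>0$, and for each $q\in(0,1)$ a constant $c_q\in(0,1]$, with the following property. Let $N\ge N_0$ be even and let $0<\sigma\le c_q(\log N)^{-(2-q)/(1-q)}$.*

1. *Every convex prior satisfies $2^{-N}\sum_br(\Psi,x^b)\ge c_0N\sigma^2$. Some norm satisfies $\max_br(\Psi,x^b)\le4N\sigma^2$.*
2. *Let $\alpha=(C_1\sigma\log N)^{2-q}$ and $z=x^b+\sigma\xi$. For every $b$, any measurably chosen global minimizer $\hat u$ of*
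$$f(u)=\tfrac12\|u-z\|^2+\alpha\sum_e|(Gu)_e|^q$$
*satisfies $\mathbb E\|\hat u-x^b\|^2\le3\sigma^2$.*

*Proof* If $b$ is uniformly distributed, then $\operatorname{mmse}(1)=c_0N$, where $c_0>0$ is the least mean squared error for one fair bit in standard Gaussian noise. Lemma 5.1 with $K=1/\sigma$ gives the lower bound in assertion 1. The upper bound is Corollary 4.4 with $\varepsilon=0$ and $M=2^N$.

For assertion 2, fix $x=x^b$. Let $V$ be the two-dimensional space of images that are constant on each of the two level sets of $x$. Let $S$ be the set of edges joining these sets, so that $|S|\le2N$.

*Step 1: a trace estimate.* We claim that, with an absolute constant $C_0\ge1$,
$$\|Gy\|_1\le C_0\|(Gy)_{S^c}\|_1\qquad\text{for all }y\in V^\perp.\tag{5.2}$$
Put $T=\|(Gy)_{S^c}\|_1$. A level set $\Omega$ consists of a rectangle of width $N$ and height at least $N/4$, together with some pixels attached to it vertically. Let $m_i$ be the mean of $y$ over column $i$ of the rectangle. Let $T_i$ be the vertical variation of $y$ in column $i$ of $\Omega$.

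Then $\sum_iT_i\le T$, and $|y-m_i|\le T_i$ on column $i$ of $\Omega$. Averaging over the rows of the rectangle gives $|m_i-m_{i'}|\le4T/N$. Since $y$ sums to zero on $\Omega$,
$$|\Omega|\,|m_i|\le\sum_{i'}N(T_{i'}+4T/N)\le5NT.$$
As $|\Omega|\ge N^2/4$, we get $|y|\le T_i+20T/N$ on column $i$ of $\Omega$. That column contains at most three endpoints of edges in $S$, counted with multiplicity. Summing over the columns and both level sets proves (5.2).

*Step 2: the noise.* The columns of the pseudoinverse $G^+$ have Euclidean norm at most $C\sqrt{\log N}$, with $C$ absolute [19]. Also $y=G^+Gy$ for every $y$ of mean zero. By a union bound there is an absolute $C_2\ge1$ such that, on an event $\mathcal E$ of probability at least $1-N^{-10}$,
$$\|\xi\|_\infty\le C_2\log N,\qquad|\langle\xi,y\rangle|\le C_2(\log N)\|Gy\|_1\quad\text{for all }y\in V^\perp.$$
Set $C_1=36C_0C_2$ and $\lambda=C_1\sigma\log N$, so that $\alpha=\lambda^{2-q}$. For sufficiently small $c_q$, the assumption on $\sigma$ gives $\lambda\le1/36$ and $\alpha\le\sigma/120$.

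*Step 3: the edge is found exactly.* Replace the value of $\hat u$ at one pixel by the value of $z$ there. If $d$ is the size of this change, minimality and the subadditivity of $s\mapsto s^q$ give $\frac12d^2\le4\alpha d^q$. Hence, for every realization of the noise,
$$\|\hat u-z\|_\infty\le8\lambda.\tag{5.3}$$

Now work on $\mathcal E$. Put $\bar u=P_V\hat u$, $y=\hat u-\bar u$ and $T=\|(Gy)_{S^c}\|_1$. Both $\hat u$ and $\bar u$ are within $9\lambda$ of $x$ in the maximum norm. On $S^c$ we have $Gy=G\hat u$ and $|Gy|\le18\lambda$, so
$$\alpha\sum_{e\notin S}|(G\hat u)_e|^q\ge\alpha(18\lambda)^{q-1}T\ge\lambda T/18.$$
On $S$, both $|G\hat u|$ and $|G\bar u|$ are at least $1/2$, and $s^q$ is $2$-Lipschitz on $[1/2,\infty)$. Together with (5.2), this gives
$$0\ge f(\hat u)-f(\bar u)\ge\tfrac12\|y\|^2+\Big(\frac\lambda{18}-C_0C_2\sigma\log N-2C_0\alpha\Big)T\ge\tfrac12\|y\|^2.$$
Therefore $\hat u\in V$ on $\mathcal E$.

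*Step 4: the risk.* On $\mathcal E$, the restriction of $f$ to $V$ is differentiable and stationary at $\hat u$. Thus $|\hat u-P_Vz|\le2\alpha|S|/|\Omega|$ on each level set $\Omega$, and so $\|\hat u-P_Vz\|^2\le128\alpha^2$. It follows that
$$\|\hat u-x\|\le\sigma\|P_V\xi\|+\sigma/10.$$
The event $\mathcal E$ therefore contributes at most $(\sqrt2+0.1)^2\sigma^2<2.5\sigma^2$ to the risk.

On its complement, (5.3) gives $\|\hat u-x\|\le8\lambda N+\sigma\|\xi\|$. By the Cauchy–Schwarz inequality, this contributes $O(\sigma^2N^{-3}\log^2N)$, which is at most $\sigma^2/2$ for $N\ge N_0$. □

On these images the best convex prior pays for the $N$ bits that locate the edge, whereas the bridge prior pays essentially only for the two grey values. Together with Theorem 3.5, this separates two common reasons for using concave priors. Robustness to coherent dictionaries can be had with a norm, at least in principle. Avoiding the cost of the sparsity pattern, in general, cannot.
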